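\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Z{\mathbb Z}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cG{\mathcal G}
\def\cR{\mathcal R}
\def\eps{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{\textbf{Which Windmill Power Coefficients Admit an Exact Regression Equation?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bobtsov, Ortega, Aranovskiy and Cisneros found an exact, derivative-free regression equation for a windmill whose power coefficient is a linear function times an exponential, under one particular law for the generator torque. We ask which other curves and torque laws admit such an equation. The curve has a known analytic shape and unknown height, position and width. The wind and the torque law are fixed, known and analytic, and the regressor may come from any finite-dimensional analytic filter. Under that particular torque law, an entire shape of finite order with finitely many multiple zeros admits a regression if and only if it is a polynomial times the exponential of a polynomial. For the same law we classify all finite exponential sums, with no condition on their zeros. Under every other torque law, outside a discrete set of initial speeds, a regression exists if and only if the shape is an algebraic function. In particular, the torque restriction in the original design cannot be removed by any analytic filter.
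\end{abstract}
\end{frontmatter}

%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec1}

Model-based maximum power point tracking requires the power coefficient $C_p$ of the turbine. This curve is usually described by a polynomial, sinusoidal or exponential formula with a few adjustable parameters \cite{GONSAL}. Gradient, least-squares and related on-line estimators of such parameters start from a regression equation $y=\phi^\top\cG(\theta)$, in which $y$ and $\phi$ are obtained by filtering the measurements. When $\theta$ sits inside a transcendental function of the state, it is not clear that such an equation exists.

Bobtsov, Ortega, Aranovskiy and Cisneros \cite{BOBetal} found one for
\begin{equation}
\label{heier}
C_p(z)=c_1(z-c_2)e^{-c_3z},\qquad z:=v_w/\omega,
\end{equation}
where $v_w$ is the wind speed and $\omega$ the rotor speed. They express the unknown exponential through integrals of measured signals. This works when the generator torque is
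\begin{equation}
\label{law}
T_e=-J\frac{\dot v_w}{v_w}\,\omega,
\end{equation}
with $J$ the rotor inertia, which in constant wind means off-grid operation. They leave other torques open, and they take the shape \eqref{heier} from engineering practice. We ask how much of the construction depends on these two choices.\\

\noindent{\bf Existence Problem} Let $C_p(z)=\theta_1g(\theta_3(z-\theta_2))$, with $g$ a known analytic function and $\theta$ unknown. Fix an analytic wind profile and an analytic torque law. For which $g$ does some analytic filter of the rotor speed generate an exact regression equation?\\

We consider two experiments.\\

\noindent{\bf E1} In the {\em free} experiment, \eqref{law} holds. If $g$ is entire, of finite order, and has finitely many multiple zeros, then a regression exists if and only if $g=Pe^Q$ with $P$ and $Q$ polynomials. The condition on the zeros cannot be dropped: $\sin^2x$ admits a regression, although $\sin x$ does not. Among finite sums of terms $Re^Q$, with $R$ rational, we find all the exceptions (Proposition \ref{profree}).\\

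\noindent{\bf E2} In the {\em forced} experiment, \eqref{law} fails. Outside a discrete set of initial conditions, a regression exists if and only if $g$ is algebraic (Proposition \ref{proforced}). Here nothing but analyticity is assumed of $g$.\\

Thus, for \eqref{heier}, a known constant load already destroys every regression, however small the load and however large the filter. These results concern exact regressions and analytic filters. They do not say that $\theta$ is unidentifiable, and they do not exclude estimators of other kinds.

As far as we know, earlier work on this problem gives only constructions. Particular non-separable models are transformed into separable ones in \cite{BOBetal,ORTetal,BELetal}. Derivatives are removed from input--output equations by integration in \cite{FLISIR,BOUetal}. The estimator of \cite{TYUetal} treats the nonlinear parameters by an explorative search instead. The recent existence theory of \cite{YIetal} covers general distinguishable systems, but its regression contains the unknown inside a nonlinear inverse map and need not be separable. The closest negative result in spirit is the nonexistence of finite-dimensional filters for the cubic sensor \cite{HAZetal}, which concerns conditional statistics of a system driven by noise. In our setting there is no input to vary, since each parameter value produces a single trajectory.

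We proceed in three steps. First, we continue the regression analytically to very narrow power curves. In that limit only finitely many terms of the Chen--Fliess series \cite{FLI} of the filter survive, as in nilpotent approximation \cite{HER}. This leaves a linear relation among the iterated integrals of a plane curve. Second, the independence argument of \cite{DENetal} turns this relation into a problem of integration in finite terms, which we solve by counting orders of poles in the manner of \cite{ROS}. Third, we construct regressions in the remaining cases by a dimension count of the kind used for holonomic functions \cite{ZEI}. Relations among iterated integrals also underlie the result of \cite{HAK} that trajectories of polynomial differential equations lift to abnormal curves in Carnot groups.

Sections \ref{sec2} and \ref{sec3} give the model and the definition of a regression, and Section \ref{sec4} collects the lemmata. Section \ref{sec5} reduces arbitrary filters to integrators. The forced and free experiments are treated in Sections \ref{sec6} and \ref{sec7}. Section \ref{sec8} applies the results to common curve fits, and Section \ref{sec9} lists what remains open.\\

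\noindent{\bf Notation.} Analytic means real analytic, and a prime denotes the derivative of a function of one variable. A function of $x$ is algebraic if it is algebraic over $\C(x)$, and transcendental otherwise. We write $K_g:=\C(x,g,g',g'',\dots)$. The length of a word $\alpha$ is $|\alpha|$.

%%%%%%%%%%%%%%%%
\section{Power Coefficient and Dynamics of the Windmill}
\label{sec2}

We use the one-mass model of \cite{BOBetal},
$$
J\dot\omega=\kappa\frac{v_w^3}{\omega}C_p(z)-T_e,
$$
where $J,\kappa>0$ are known, $v_w=v_w(t)>0$ and $T_e=T_e(t,\omega)$. Known friction may be included in $T_e$. Differentiating $z=v_w/\omega$ gives $\dot z=\rho\,C_p(z)+a$, where
\begin{equation}
\label{rhoa}
\rho(t,z):=-\frac{\kappa v_w}{J}z^3,\qquad
a(t,z):=\frac{z^2}{Jv_w}\Big(T_e+J\frac{\dot v_w}{v_w}\omega\Big).
\end{equation}
Hence \eqref{law} is equivalent to $a\equiv0$. When the curve has a known {\em shape} $g$ and unknown height, position and width, we obtain
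\begin{equation}
\label{sys}
\dot z=\rho(t,z)\,\theta_1\,g\big(\theta_3(z-\theta_2)\big)+a(t,z),\qquad z(0)=z_0.
\end{equation}
The curve \eqref{heier} corresponds to $g(x)=xe^{-x}$, with $c_1=\theta_1\theta_3e^{\theta_2\theta_3}$, $c_2=\theta_2$ and $c_3=\theta_3$.

The proofs do not use the particular expressions \eqref{rhoa}. They therefore also cover curves written in the tip-speed ratio, which is proportional to $1/z$. That change of coordinate multiplies $\rho$ and $a$ by the same nonzero factor.

%%%%%%%%%%%%%%%%
\section{Problem Formulation}
\label{sec3}

The following assumptions hold throughout.\\

\noindent{\bf Assumption A1} [Shape] The function $g$ is analytic on an open interval $I$ and is not identically zero.\\

\noindent{\bf Assumption A2} [Experiment] The functions $\rho$ and $a$ are known and analytic on an open rectangle $\mathcal T\times\mathcal Z$ containing $(0,z_0)$, and $\rho$ has no zeros there.\\

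The parameter set is $\Theta(z_0):=\{\theta:\theta_1>0,\ \theta_3>0,\ \theta_3(z_0-\theta_2)\in I\}$. A {\em filter} is a finite-dimensional system
\begin{equation}
\label{fil}
\dot\xi=F(t,z,\xi),\quad \xi(0)=\xi_0,\qquad \phi=H(t,z,\xi)\in\R^p,
\end{equation}
with $F$ and $H$ analytic near $(0,z_0,\xi_0)$. It may depend on $g,\rho,a$ and $z_0$, but not on $\theta$. A {\em test signal} is any analytic $z(\cdot)$ with $z(0)=z_0$. A vector $\gamma\in\R^p$ is {\em trivial} if $\phi^\top\gamma$ vanishes near $t=0$ for every test signal.

\begin{definition}\em
\label{defreg}
The system \eqref{sys} {\em admits a regression} at $z_0$ if there are a filter and a nonempty open set $\Theta_0\subset\Theta(z_0)$ with the following property. For each $\theta\in\Theta_0$ there is a nontrivial vector $\cG(\theta)$ such that, along the corresponding solution of \eqref{sys},
\begin{equation}
\label{reg}
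\phi^\top(t)\,\cG(\theta)=0\quad\text{for all small }t\ge0.
\end{equation}
\end{definition}

\subsection*{Discussion}

\noindent{\bf D1} Appending $y$ to $\phi$ puts $y=\phi^\top\cG(\theta)$ in the form \eqref{reg}. The class \eqref{fil} contains integrators, linear filters, least-squares recursions and their analytic interconnections. It contains the filters of \cite{BOBetal}. Terms due to the initial states of linear filters can be appended to $\phi$, and analytic denominators in $\phi$ can be cleared.\\

\noindent{\bf D2} The definition is weak on purpose, which strengthens the negative results. The set $\Theta_0$ may be arbitrarily small, and $\cG$ need not be continuous. The vector $\cG(\theta)$ is nontrivial as soon as \eqref{reg} fails for the data of one other parameter value.\\

\noindent{\bf D3} The filter is given the whole wind profile and torque law in advance. The negative results therefore also apply to analytic filters that measure $v_w$, $\dot v_w$ and $T_e$.

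%%%%%%%%%%%%%%%%
\section{Preliminary Lemmata}
\label{sec4}

\subsection{Degenerate curves}

The iterated integrals of an analytic plane curve $(\sigma(t),x(t))$ are indexed by words in the letters $0,1$:
$$
S_\emptyset=1,\qquad S_{\alpha0}(t)=\int_0^tS_\alpha\,d\sigma,\qquad S_{\alpha1}(t)=\int_0^tS_\alpha\,dx.
$$
The curve is {\em $N$-degenerate} if the functions $S_\alpha$, $|\alpha|\le N$, are linearly dependent. The function $g$ is {\em degenerate} if, for some $N$, all solution curves $(\sigma,x(\sigma))$ of $dx/d\sigma=g(x)$ are $N$-degenerate.

\begin{lemma}\em
\label{lembas}
\begin{itemize}
\item[(i)] Let $W$ be open and connected, and let $\psi(t,w)\in\R^p$ be analytic near $\{0\}\times W$. If the components of $\psi(\cdot,w)$ are linearly dependent near $t=0$ for $w$ in a nonempty open set, they are so for all $w\in W$.
\item[(ii)] $N$-degeneracy does not depend on the starting point, the sub-arc or the parameterization. It is preserved by translations and by nonzero scalings of either coordinate. It passes to analytic $C^1$ limits on compact intervals.
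\item[(iii)] Let $G$ be analytic on $\R\times I$. If the solution curves of $dx/d\sigma=G(\sigma,x)$ through a nonempty open set are $N$-degenerate, then all are. In particular, $g$ is degenerate if one solution curve with $x$ nonconstant is $N$-degenerate.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Dependence means that all $p\times p$ minors of the matrix with columns $\partial_t^j\psi(0,w)$, $j\ge0$, vanish. These minors are analytic in $w$.

(ii) The span $\mathcal V_N$ of the $S_\alpha$, $|\alpha|\le N$, satisfies $\mathcal V_0=\R$ and
$$
\mathcal V_{N+1}=\{f:\ df\in\mathcal V_N\,d\sigma+\mathcal V_N\,dx\}.
$$
This description involves no starting point or parameterization, and it is invariant under the stated maps. By analyticity, restriction to a sub-arc preserves $\dim\mathcal V_N$. Under $C^1$ convergence the $S_\alpha$ converge uniformly, so we may normalize the coefficients of the relations and pass to a subsequence.

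(iii) Apply (i), with $w$ the starting point of the solution. For the last claim, the translates in $\sigma$ of the given curve fill an open set.
\end{proof}

The integrations with respect to $x$ can be done explicitly. For $\alpha=1^{i_0}0\,1^{i_1}0\cdots0\,1^{i_n}$, with $t_0=0$ and $t_{n+1}=t$,
\begin{equation}
\label{ker}
S_\alpha(t)=\int_{0<t_1<\dots<t_n<t}\ \prod_{l=0}^n\frac{\big(x(t_{l+1})-x(t_l)\big)^{i_l}}{i_l!}\ d\sigma(t_1)\cdots d\sigma(t_n).
\end{equation}
For words $\mathbf j$ in the letters $0,1,2,\dots$ define
\begin{equation}
\label{ej}
E_\emptyset=1,\qquad E_{\mathbf j\,i}(t)=\int_0^tx^iE_{\mathbf j}\,d\sigma .
\end{equation}
For fixed $n$, the kernels in \eqref{ker} are linearly independent polynomials in $x(t_1),\dots,x(t_{n+1})$. Expanding them shows that every finite combination with $\gamma\ne0$ can be written as
\begin{equation}
\label{expa}
\sum_\alpha\gamma_\alpha S_\alpha=\sum_{\mathbf j}P_{\mathbf j}(x)E_{\mathbf j},
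\end{equation}
where the polynomials $P_{\mathbf j}$ depend only on $\gamma$ and $x(0)$ and are not all zero.

\subsection{An obstruction}

The proof of the next lemma follows that of \cite[Theorem 1]{DENetal}.

\begin{lemma}\em
\label{lemobs}
If $g$ is degenerate, there exist a nonzero $b\in\C[x]$ and $u\in K_g$ such that
\begin{equation}
\label{prim}
u'=b/g.
\end{equation}
\end{lemma}

\begin{proof}
Near a point where $g\ne0$, parameterize the solution curve by $x$, so that $d\sigma=dx/g$. By \eqref{expa} there is a nonzero relation $\sum f_{\mathbf j}E_{\mathbf j}=0$ with $f_{\mathbf j}\in K_g$. Choose one whose maximal word length $n$ is least and, subject to this, with the fewest words of length $n$. Clearly $n\ge1$. Normalize it so that one word $\mathbf j^*$ of length $n$ has coefficient $1$.

In the derivative of the relation, the coefficient of $E_{\mathbf j}$ is
$$
f_{\mathbf j}'+\frac1g\sum_ix^if_{\mathbf j\,i}.
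$$
The word $\mathbf j^*$ has disappeared, and no new word of length $n$ has appeared. By minimality all these coefficients vanish. Hence $f_{\mathbf j}$ is constant whenever $|\mathbf j|=n$. Now let $\mathbf j$ be $\mathbf j^*$ without its last letter. Then $b:=\sum_if_{\mathbf j\,i}x^i$ is a nonzero polynomial, and $u:=-f_{\mathbf j}$ satisfies \eqref{prim}.
\end{proof}

\subsection{A construction}

The key identity of \cite{BOBetal} involves a function of the state whose time derivative is linear in known signals. For algebraic equations such a function always exists.

\begin{lemma}\em
\label{lemore}
Let $\cA\supset\R$ be an integral domain with commuting $\R$-linear derivations $\partial_1,\partial_2$ and elements $r_1,r_2$ such that $\partial_ir_j$ is $1$ for $i=j$ and $0$ otherwise. Let $f$ be algebraic over the fraction field $K_0$ of $\cA$. Extend the derivations to $K:=K_0(f)$ and set $D:=\partial_1+f\partial_2$. Then there is $U\in\cA[f]$ such that
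$$
A:=DU\in\cA,\qquad \partial_2A\ne0.
$$
\end{lemma}

\begin{proof}
Let $d=[K:K_0]$ and $n=2d$. The differential operators in $\partial_1,\partial_2$ of order at most $n$ with coefficients in $K$ form a right $K_0$-vector space of dimension $d(n+1)(n+2)/2$. The map $L\mapsto D\circ L$ is right $K_0$-linear. It is injective because principal symbols multiply. Its image therefore has codimension $d(n+2)$ among the operators of order at most $n+1$. Among the latter, those with coefficients in $K_0$ form a subspace of dimension $(n+2)(n+3)/2>d(n+2)$. Hence $D\circ L=M\ne0$ for some $L$ and some $M$ with coefficients in $K_0$.

Write $L$ and $M$ with coefficients on the left. Choose a nonzero $e\in\cA$ such that $eL$ has coefficients in $\cA[f]$ and $eM$ has coefficients in $\cA$. For $h=e^{n+2}r_1^ir_2^j$, every derivative of $h$ of order at most $n+1$ is divisible by $e$. Thus $Lh\in\cA[f]$ and $Mh\in\cA$.

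The operator $\partial_2\circ M\circ e^{n+2}$ is nonzero. If $\partial_1^i\partial_2^j$ is one of its terms of lowest order, it does not annihilate $r_1^ir_2^j$. Take $U=Lh$ for these $i,j$.
\end{proof}

\begin{lemma}\em
\label{lemnon}
Let $A(t,z)$ be analytic on $\mathcal T\times\mathcal Z$, with $\partial_zA\not\equiv0$. Let $\chi(t,z,Y)$ be a nonzero polynomial in $Y$ with coefficients analytic on the same rectangle. For each $U_0\in\R$ there is a polynomial test signal such that
$$
\chi\Big(t,\ z(t),\ U_0+\int_0^tA(\tau,z(\tau))\,d\tau\Big)
$$
does not vanish identically near $t=0$.
\end{lemma}

\begin{proof}
Choose $(t_1,z_1)$ with $t_1>0$ and $\chi(t_1,z_1,\cdot)\ne0$. The polynomial signals $[0,t_1]\to\mathcal Z$ joining $z_0$ to $z_1$ form a convex set, on which $\int_0^{t_1}A\,d\tau$ is continuous. If this integral were constant, it would also be constant on the continuous signals with these endpoints, by uniform approximation. Then $A$ would be independent of $z$ for $0<t<t_1$, and hence everywhere.

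The integral thus takes infinitely many values, and for one of them the displayed expression is nonzero at $t_1$. The expression is analytic on $[0,t_1]$, which proves the claim.
\end{proof}

Together these lemmata give a partial converse of Lemma \ref{lemobs}.

\begin{lemma}\em
\label{lemsuf}
Let $g$ be transcendental. If \eqref{prim} holds with a nonzero $b\in\C[x]$ and a function $u$ that is algebraic over $\C(x,g)$, then $g$ is degenerate.
\end{lemma}

\begin{proof}
Since $g$ is real, we may take real or imaginary parts and assume that $b$ and $u$ are real. The function $u$ is transcendental, for otherwise $g=b/u'$ would be algebraic. Hence $g$, and with it $f:=u'$, is algebraic over $\R(x,u)$.

Apply Lemma \ref{lemore} with $\cA=\R[x,u]$, $\partial_1=\partial_x$ and $\partial_2=\partial_u$. The derivation $D$ agrees with $d/dx$ on $\R(x,u)$, and therefore on its algebraic extension $K$. We obtain a function $U$ and polynomials $A$ and $\chi\ne0$ such that
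$$
U'=A(x,u),\qquad \partial_uA\ne0,\qquad \chi(x,u,U)=0.
$$
Choose $x_0$ with $b(x_0)g(x_0)\ne0$. For an arbitrary curve $(\sigma,x)$ starting at $(0,x_0)$, put
$$
\tilde u:=u(x_0)+\int b(x)\,d\sigma,\qquad \tilde U:=U(x_0)+\int A(x,\tilde u)\,dx.
$$
By integration by parts, a product of iterated integrals is a linear combination of iterated integrals, with coefficients independent of the curve. Hence $\chi(x,\tilde u,\tilde U)$ is a fixed finite combination $\sum\gamma_\alpha S_\alpha$. It vanishes on the solution curve, where $\tilde u=u$ and $\tilde U=U$.

On the other hand, every polynomial $\tilde u(x)$ with $\tilde u(x_0)=u(x_0)$ arises from a curve, namely $d\sigma=d\tilde u/b$. Lemma \ref{lemnon}, with $x-x_0$ as time, shows that $\gamma\ne0$. Lemma \ref{lembas}(iii) completes the proof.
\end{proof}

%%%%%%%%%%%%%%%%
\section{Reduction of Analytic Filters to Integrators}
\label{sec5}

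We now use the fact that the height and the width of the curve are both unknown.

\begin{proposition}\em
\label{prored}
Assume that \eqref{sys} admits a regression at $z_0$.
\begin{itemize}
\item[(i)] If $a(\cdot,z_0)\equiv0$, then $g$ is degenerate.
\item[(ii)] If $a(\cdot,z_0)\not\equiv0$, then $g+c$ is degenerate for every real $c\ne0$.
\end{itemize}
\end{proposition}

\begin{proof}
{\em (Expansion of the filter)} Define a new time by $\dot s=\rho(t,z)$, $s(0)=0$. All signals are analytic on both sides of $t=0$, so the sign of $\rho$ is immaterial. The vector $X=(t,z,\xi)$ satisfies $dX=V_0\,ds+V_1\,dz$, where
$$
V_0=\rho^{-1}(\partial_t+F\cdot\partial_\xi),\qquad V_1=\partial_z.
$$
For $\alpha=i_1\cdots i_n$, let $h_\alpha\in\R^p$ be the value of $V_{i_1}\cdots V_{i_n}H$ at $X(0)$. Repeated use of the fundamental theorem of calculus gives
\begin{equation}
\label{chen}
\phi=\sum_{|\alpha|\le N}h_\alpha S_\alpha[s,z]+O(\Lambda^{N+1}).
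\end{equation}
Here $S_\alpha[s,z]$ are the iterated integrals of the curve $(s,z)$, and $\Lambda$ is its length. By Cauchy's estimates, the remainder is at most $C(C\Lambda)^{N+1}$ for small $\Lambda$, with $C$ depending only on the filter and on $\rho$ \cite{FLI}.

Consequently, a vector orthogonal to all the $h_\alpha$ is trivial. Project $H$ and $\cG(\theta)$ orthogonally onto the span of the $h_\alpha$. This preserves \eqref{reg} and keeps $\cG(\theta)$ nonzero. We may therefore assume that the vectors $h_\alpha$, $|\alpha|\le N_0$, span $\R^p$ for some $N_0$.\\

\noindent{\em (Continuation in the parameters)} Put $\ell=a/\rho$ and $(\mu,\nu,x_0)=(\theta_1,\theta_3,\theta_3(z_0-\theta_2))$. Then \eqref{sys} reads
\begin{equation}
\label{syss}
\frac{dz}{ds}=\mu\,g\big(x_0+\nu(z-z_0)\big)+\ell(t,z),\qquad \frac{dt}{ds}=\frac1{\rho(t,z)}.
\end{equation}
The components of $\phi$ are linearly dependent for an open set of triples $(\mu,\nu,x_0)$. By Lemma \ref{lembas}(i), they are dependent for every triple in $\R^2\times I$.\\

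\noindent{\em (Rescaling)} In case (ii), write $\ell(t,z_0)=\ell_kt^k+O(t^{k+1})$ with $\ell_k\ne0$. In case (i), set $k=0$ and $\ell_0=0$. Let $\beta=\ell_k\rho(0,z_0)^{-k}$. Fix $m\in\R$ and $x_0\in I$, and for small $\eps>0$ put
$$
\mu=m\eps^k,\quad \nu=\eps^{-k-1},\quad s=\eps\sigma,\quad t=\eps\tau,\quad z=z_0+\eps^{k+1}(x-x_0).
$$
Equation \eqref{syss} becomes
$$
\frac{dx}{d\sigma}=mg(x)+\ell_k\tau^k+O(\eps),\qquad \frac{d\tau}{d\sigma}=\frac1{\rho(0,z_0)}+O(\eps).
$$
On a fixed small interval $[0,\sigma_1]$, the curve $(\sigma,x)$ thus converges in $C^1$ to the solution curve of
\begin{equation}
\label{lim}
\frac{dx}{d\sigma}=mg(x)+\beta\sigma^k
\end{equation}
through $(0,x_0)$.

Let $S^\eps_\alpha$ be the iterated integrals of the rescaled curve. Then $S_\alpha[s,z]=\eps^{\|\alpha\|}S^\eps_\alpha$, where $\|\alpha\|$ gives weight $1$ to the letter $0$ and weight $k+1$ to the letter $1$. Choose a unit vector $\gamma_\eps$ with $\gamma_\eps^\top\phi=0$ near $\sigma=0$. Since $\Lambda=O(\eps)$, the state $X$ stays in the domain of analyticity, and this identity holds on all of $[0,\sigma_1]$. With $N=(k+1)N_0$, \eqref{chen} gives
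$$
\sum_{|\alpha|\le N}\eps^{\|\alpha\|}\,(\gamma_\eps^\top h_\alpha)\,S^\eps_\alpha=O(\eps^{N+1}).
$$
The words with $|\alpha|\le N_0$ have $\|\alpha\|\le N$, and their vectors $h_\alpha$ span $\R^p$. Hence the largest modulus of a coefficient on the left is at least a positive constant times $\eps^N$. Divide by it and let $\eps\to0$ along a suitable subsequence. We obtain a nonzero relation, so the limit curve is $N$-degenerate.

The integer $N$ does not depend on $m$ or $x_0$. Taking $m=1$ proves (i).\\

\noindent{\em (Freezing the forcing term)} Let $\beta\ne0$. For each $m$, the curves just considered fill a neighborhood of $\{0\}\times I$. By Lemma \ref{lembas}(ii) and (iii), every solution curve of \eqref{lim} is $N$-degenerate. Given $c\ne0$, take the solution through $(\sigma_*,x_0)$ with $m=\beta\sigma_*^k/c$, and put $\sigma=\sigma_*+\bar\sigma/m$. Then
$$
\frac{dx}{d\bar\sigma}=g(x)+c\Big(1+\frac{\bar\sigma}{m\sigma_*}\Big)^k .
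$$
As $\sigma_*\to\infty$, the right-hand side tends to $g(x)+c$. Lemma \ref{lembas}(ii) gives (ii).
\end{proof}

\begin{corollary}\em
\label{corint}
Let $a\equiv0$. Then \eqref{sys} admits a regression at $z_0$ if and only if $g$ is degenerate. In that case a cascade of integrators gives a regression on all of $\Theta(z_0)$.
\end{corollary}

\begin{proof}
Necessity is Proposition \ref{prored}(i). Conversely, suppose the solution curves of $dx/d\sigma=g(x)$ are $N$-degenerate, and let $\phi$ collect the $S_\alpha[s,z]$ with $|\alpha|\le N$. By \eqref{expa}, $\phi$ is the output of finitely many integrators $\dot E_{\mathbf j\,i}=\rho z^iE_{\mathbf j}$, so $\dot z$ is not needed. Along \eqref{sys}, the curve $(\sigma,x)=(\theta_1\theta_3s,\ \theta_3(z-\theta_2))$ solves $dx/d\sigma=g(x)$. Hence \eqref{reg} holds with some $\cG(\theta)\ne0$.

Every nonzero vector is nontrivial for this filter. Indeed, $\cos x$ is not degenerate by Lemma \ref{lemobs}, since $b/\cos x$ has a simple pole for every nonzero polynomial $b$. By Lemma \ref{lembas}(iii), the test signal defined by $\dot z=\rho\cos(z-z_0)$ makes the components of $\phi$ independent.
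\end{proof}

%%%%%%%%%%%%%%%%
\section{Regression Equations for the Forced Experiment}
\label{sec6}

This section contains the first main result. If $a\not\equiv0$, the points $z_0$ with $a(\cdot,z_0)\equiv0$ form a discrete subset of $\mathcal Z$, so part (ii) covers all other initial conditions.

\begin{proposition}\em
\label{proforced}
Consider \eqref{sys} under {\bf Assumptions A1} and {\bf A2}.
\begin{itemize}
\item[(i)] If $g$ is algebraic, the system admits a regression at every $z_0$, with $\Theta_0$ open and dense in $\Theta(z_0)$. This includes the case $a\equiv0$.
\item[(ii)] If $g$ is transcendental and $a(\cdot,z_0)\not\equiv0$, the system admits no regression at $z_0$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $\cA$ be the ring of polynomials in $\theta$ whose coefficients are analytic on $\mathcal T\times\mathcal Z$. Regard its elements as functions on the connected open set $\{(t,z,\theta):\theta\in\Theta(z)\}$. The right-hand side $f$ of \eqref{sys} is analytic there, and it is algebraic over the fraction field of $\cA$.

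Lemma \ref{lemore}, with $\partial_1=\partial_t$ and $\partial_2=\partial_z$, gives an analytic $U(t,z,\theta)$ whose derivative along \eqref{sys} is a finite sum
$$
A=\sum_nA_n(t,z)\theta^n,\qquad \partial_zA\ne0,
$$
where $n$ is a multi-index. Moreover, $\chi(t,z,\theta,U)=0$ for some nonzero $\chi\in\cA[Y]$. With the filter $\dot\xi_n=A_n(t,z)$, $\xi_n(0)=0$, we get
$$
\chi\Big(t,\ z,\ \theta,\ U(0,z_0,\theta)+\sum_n\theta^n\xi_n\Big)=0.
$$
Expanding in powers of $\theta$ and $U(0,z_0,\theta)$ puts this in the form \eqref{reg}. For $\theta$ outside the zero set of a nonzero polynomial, neither $\chi$ nor $\partial_zA$ vanishes identically in the remaining variables. For those $\theta$, the vector $\cG(\theta)$ is nontrivial by Lemma \ref{lemnon}.\\

\noindent(ii) Suppose a regression exists. By Proposition \ref{prored}(ii) and Lemma \ref{lemobs}, for every real $c\ne0$ there are a nonzero $b_c\in\C[x]$ and $u_c\in K_g$ with
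\begin{equation}
\label{uc}
u_c'=\frac{b_c}{g+c}.
\end{equation}
Assume first that $g,g',g'',\dots$ are algebraically independent over $\C(x)$. If $g^{(n)}$, $n\ge0$, is the highest derivative occurring in $u_c$, then $u_c'$ involves $g^{(n+1)}$. If none occurs, $u_c'$ is rational. Both possibilities contradict \eqref{uc}.

Hence $K_g=\C(x,g,\dots,g^{(n)})$ for some $n\ge1$. Choose a nonzero multiple $\Delta$ of $g'$ in $\C(x)[g,\dots,g^{(n)}]$ such that
$$
\cB:=\C(x)[g,\dots,g^{(n)},1/\Delta]
$$
contains $g^{(n+1)}$ and is integrally closed. This is possible because the normalization of a finitely generated domain over a field is a finite module. The ring $\cB$ is stable under differentiation, and $g'$ is a unit in it.

Since $g$ is transcendental, it defines a dominant map from $\operatorname{Spec}\cB$ to the affine line over $\C(x)$. By Chevalley's theorem the image omits only finitely many points. We can thus fix a real $c\ne0$ such that $g+c$ is not a unit of $\cB$. A minimal prime over $g+c$ has height one, so the localization of $\cB$ there is a discrete valuation ring. It is again stable under differentiation. Let $\operatorname{ord}$ be its valuation.

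If $\operatorname{ord}(g+c)\ge2$, we would have $\operatorname{ord}g'\ge1$. Hence $g+c$ is a uniformizer whose derivative is a unit. It follows that $\operatorname{ord}u\ge0$ implies $\operatorname{ord}u'\ge0$, while $\operatorname{ord}u<0$ implies $\operatorname{ord}u'=\operatorname{ord}u-1\le-2$. No derivative has order $-1$. The right-hand side of \eqref{uc} has order $-1$, a contradiction.
\end{proof}

%%%%%%%%%%%%%%%%
\section{Regression Equations for the Free Experiment}
\label{sec7}

\subsection{Classification of the shapes}

We turn to the second main result. An {\em exponential sum} is a finite sum $\sum_jR_je^{Q_j}$ with $R_j\in\C(x)$ and $Q_j\in\C[x]$. This class contains polynomials, sinusoids, exponentials and Gaussians, with all their sums and products.

\begin{proposition}\em
\label{profree}
Consider \eqref{sys} under {\bf Assumptions A1} and {\bf A2}, with $a\equiv0$ and any $z_0$.
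\begin{itemize}
\item[(i)] If $g$ extends meromorphically to $\C$ and has infinitely many simple zeros, there is no regression.
\item[(ii)] Let $g$ extend to a meromorphic function of finite order with finitely many poles and finitely many multiple zeros. A regression exists if and only if $g=Re^Q$, with $R$ rational and $Q$ a polynomial.
\item[(iii)] Let $g$ be an exponential sum. A regression exists if and only if there are rational functions $\Phi,R$ and a polynomial $Q$, with complex coefficients, such that
\begin{equation}
\label{cla}
g(x)\,\frac{d}{dx}\Big[\Phi\big(R(x)e^{Q(x)}\big)\Big]\quad\text{is a nonzero polynomial.}
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
{\em (Sufficiency in (ii) and (iii))} Algebraic $g$ are covered by Proposition \ref{proforced}(i), so let $g$ be transcendental. If \eqref{cla} holds, then $g$ and $u=\Phi(Re^Q)$ lie in $\C(x,e^Q)$. This field has transcendence degree one over $\C(x)$, so $u$ is algebraic over $\C(x,g)$. Lemma \ref{lemsuf} and Corollary \ref{corint} give a regression.

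If $g=Re^Q$ with $Q$ nonconstant, let $d$ be the denominator of $R$. Then $g\,(d^2e^{-Q})'=Rd\,(2d'-dQ')$ is a nonzero polynomial, so \eqref{cla} holds.\\

\noindent{\em (Part (i) and necessity in (ii))} If a regression exists, Corollary \ref{corint} and Lemma \ref{lemobs} give $u\in K_g$ with $u'=b/g$. The function $u$ is meromorphic in $\C$, so $b/g$ has no simple pole. Every simple zero of $g$ is therefore a zero of $b$, which proves (i). Under the hypotheses of (ii), $g$ then has finitely many zeros and poles. Hadamard's factorization theorem gives $g=Re^Q$.\\

\noindent{\em (Necessity in (iii))} If $g$ is rational, \eqref{cla} holds with $\Phi$ the identity, $Q=0$ and $R$ a primitive of the denominator of $g$. Otherwise, write $g$ with nonzero $R_j$ and distinct $Q_j$ vanishing at $0$. Let $P_1,\dots,P_r$ be a basis of the additive group generated by the $Q_j$, and put $q_i=e^{P_i}$. Exponentials of distinct polynomials vanishing at $0$ are linearly independent over $\C(x)$. Hence
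$$
\cR:=\C(x)[q_1^{\pm1},\dots,q_r^{\pm1}]
$$
is a ring of Laurent polynomials, and in particular has unique factorization. We have $g=\sum_ng_n(x)q^n$, and the exponents $n$ that occur generate $\Z^r$.

On the fraction field of $\cR$ we have commuting derivations $\delta_0=\partial/\partial x$ and $\delta_i=q_i\,\partial/\partial q_i$, and $d/dx=\delta_0+\sum_{i\ge1}P_i'\delta_i$. Order $\Z^r$ lexicographically. Let $\deg^+$ and $\deg^-$ denote the highest and lowest exponent, extended additively to fractions. As above, there is a fraction $u$ with $gu'=b$, a nonzero polynomial. We claim that
\begin{equation}
\label{bi}
B_i:=g\,\delta_iu\in\C(x),\qquad i=0,\dots,r.
\end{equation}

First, no irreducible $\pi\in\cR$ divides $\pi'$. Indeed, the exponents of $\pi'$ are among those of $\pi$, so $\pi'=\lambda\pi$ forces $\lambda\in\C(x)$. Every term of $\pi$ then solves $y'=\lambda y$. As $\pi$ has at least two terms, two of them would have a constant ratio, which is impossible.

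Thus, if $u$ has a pole of order $m\ge1$ at $\pi$, then $u'$ has one of order exactly $m+1$, and $\pi^{m+1}$ divides $g$. The pole of $\delta_iu$ at $\pi$ has order at most $m+1$, and $\delta_iu$ has no pole where $u$ has none. Hence $B_i\in\cR$.

Next, write $u$ as its leading term $h(x)q^n$ plus a fraction of lower $\deg^+$. If the leading term is a constant, subtract it; this changes neither $u'$ nor the $B_i$. The leading term is now nonconstant, so its derivative is nonzero and has the same exponent. None of the $\delta_i$ raises $\deg^+$. Therefore $\deg^+\delta_iu\le\deg^+u=\deg^+u'$, and $\deg^+B_i\le\deg^+b=0$ whenever $B_i\ne0$. The same argument with the order reversed gives $\deg^-B_i\ge0$. This proves \eqref{bi}.

Since the derivations commute, $\delta_i(B_j/g)=\delta_j(B_i/g)$. For $i,j\ge1$, this says that $B_jn_i=B_in_j$ for every exponent $n$ of $g$. The vector $(B_1,\dots,B_r)$ is nonzero, for otherwise $u$ and $g$ would be rational. All exponents of $g$ therefore lie on one line through the origin, and $r=1$.

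For $(i,j)=(0,1)$ the same identity gives
$$
\frac{(g_n/B_1)'}{g_n/B_1}=n\,\frac{B_0}{B_1}\qquad\text{whenever }g_n\ne0.
$$
Choose integers $k_n$, indexed by the exponents of $g$, with $\sum k_nn=1$, and set $R=\prod(g_n/B_1)^{k_n}$. Then $R'/R=B_0/B_1$, and each $g_n/B_1$ is a constant multiple of $R^n$. With $y=Rq_1$ we obtain $g=B_1\Pi(y)$, where $\Pi$ is a Laurent polynomial with constant coefficients.

At fixed $x$, \eqref{bi} now reads $\partial u/\partial y=1/(y\Pi(y))$. This rational function of $y$ therefore has no residues, so it equals $\Phi'(y)$ for some $\Phi\in\C(y)$. Finally,
$$
g\,\frac{d}{dx}\Phi(y)=B_1\frac{y'}{y}=B_0+P_1'B_1=gu'=b,
$$
which is \eqref{cla} with $Q=P_1$.
\end{proof}

\subsection{A linear regression that is always exciting}

Definition \ref{defreg} does not require the regression to determine the parameters. For the curves $Pe^Q$ with $P$ having simple roots, it can be made to determine all their coefficients. The identity below is that of \cite[Lemma 2]{BOBetal}, written for arbitrary degrees and integrated once. It is related to moment identities for holonomic densities \cite{BAT}. What we add is that excitation need not be assumed.

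\begin{proposition}\em
\label{prolre}
Let $\dot z=\rho(t,z)P(z)e^{Q(z)}$, where $P$ has degree $m$ and simple complex roots, $Q$ has degree at most $n$ with $n\ge1$, and $P(z_0)\ne0$. Normalize $Q(z_0)=0$, and write $P=\sum p_jz^j$ and $PQ'=\sum w_jz^j$. Let $\dot\xi_j=\rho z^j$, $\xi_j(0)=0$, for $j=0,\dots,m+n$. Then
\begin{equation}
\label{lre}
z-z_0=\sum_{j=0}^mp_j\,\xi_j+\sum_{j=0}^{m+n-1}w_j\,(z\xi_j-\xi_{j+1}).
\end{equation}
The Gramian of the regressor in \eqref{lre} is positive definite on every time interval of positive length. Hence \eqref{lre} determines $P$ and $Q$.
\end{proposition}

\begin{proof}
The signal $q=e^{-Q(z)}$ satisfies $q\dot z=\rho P$ and $\dot q=-\rho PQ'$. Hence $q=1-\sum w_j\xi_j$, and $\dot z=\rho P+\dot z\sum w_j\xi_j$. The derivative of $z\xi_j-\xi_{j+1}$ is $\dot z\xi_j$, so integration gives \eqref{lre}.

Suppose a linear combination of the regressor entries vanishes on an interval. By analyticity it vanishes near $t=0$. There we may use $z$ as the independent variable, with $\rho\,dt=W(z)\,dz$ and $W=e^{-Q}/P$. The combination becomes
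$$
\int_{z_0}^z\big[A(\zeta)+(z-\zeta)B(\zeta)\big]W(\zeta)\,d\zeta=0,
$$
where the polynomials $A$ and $B$ carry its coefficients and $\deg A\le m$. One differentiation shows that $A(z_0)=0$. A second gives $(AW)'+BW=0$, that is,
$$
A'-AQ'+B=AP'/P.
$$
Since $P$ has simple roots, it divides $A$, so $A$ is a constant multiple of $P$. As $P(z_0)\ne0$, we get $A=0$, and then $B=0$.
\end{proof}

\subsection*{Discussion}

\noindent{\bf D4} For $m=n=1$ and constant wind, the derivative of this regressor is the unfiltered regressor of the first equation in \cite[Proposition 1]{BOBetal}, up to ordering and nonzero constant factors. A first-order filter started at rest preserves linear independence. With that initialization, the interval excitation postulated in Assumption A4 of \cite{BOBetal} therefore holds whenever the rotor does not start at its equilibrium speed.

%%%%%%%%%%%%%%%%
\section{Application to Common Curve Fits}
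\label{sec8}

\subsection{Exponential curves}

\begin{corollary}\em
\label{corwin}
Consider the windmill with the curve \eqref{heier}, a known analytic wind profile and a known analytic torque law $T_e(t,\omega)$. It admits a regression at every $z_0\in\mathcal Z$ if and only if \eqref{law} holds on $\mathcal T\times\mathcal Z$. Otherwise it admits one at most on a discrete set of initial conditions.
\end{corollary}

\begin{proof}
The shape $xe^{-x}$ is transcendental and has the form $Re^Q$. Apply Propositions \ref{proforced}(ii) and \ref{profree}(ii), together with \eqref{rhoa}.
\end{proof}

The two scenarios of \cite{BOBetal} are thus the only ones within this class of experiments. In constant wind there is no regression at any initial speed under a constant load, viscous friction, or the law $T_e=k\omega^2$, as long as the coefficient is nonzero. The same holds off-grid in any nonconstant analytic wind.

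A term proportional to the tip-speed ratio, $c_4/z$, is often added to \eqref{heier}. If $c_4\ne0$ is known, this adds $\rho c_4/z$ to $a$. The off-grid experiment in constant wind then admits no regression. The constant load $T_e=\kappa c_4v_w^2$ cancels the added term and restores it.

\subsection{Polynomial, Gaussian and sinusoidal curves}

Polynomial shapes admit a regression in every analytic experiment, and so do shapes given by radicals. A Gaussian admits one in the free experiment. The sum $e^{-x^2}+e^{-(x-1)^2}$ does not, because it has infinitely many simple complex zeros.

The shape $\sin x$ admits no regression in any analytic experiment and at any $z_0$. It is not degenerate, so Proposition \ref{prored}(i) settles the case $a(\cdot,z_0)\equiv0$. Proposition \ref{proforced}(ii) settles the other case.

In contrast, $\sin^2x$ satisfies \eqref{cla}, because $-\cot x$ is a rational function of $e^{2ix}$. Along a nonconstant solution of $dx/d\sigma=\sin^2x$ we have $-\cot x=\sigma+u_0$ for a constant $u_0$. This gives the explicit relation
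$$
\int\big[1+(\sigma+u_0)^2\big]\,dx=\sigma .
$$

%%%%%%%%%%%%%%%%
\section{Concluding Remarks and Future Research}
\label{sec9}

For analytic filters and experiments, the regression of \cite{BOBetal} depends on two features: the forcing term is cancelled exactly, and the power curve has only finitely many simple zeros in the complex plane. A constant load violates both, since it creates infinitely many complex equilibria, most of them simple. Two curve fits that are almost identical over the operating range can therefore differ in whether they admit a regression. For on-grid estimation, one must use an algebraic fit, accept an approximate regression, or use an estimator that does not rest on an analytically generated regression.

Three questions remain open. First, Corollary \ref{corint} characterizes the admissible shapes in the free experiment, but we made the characterization explicit only for the classes in Proposition \ref{profree}. We do not know whether \eqref{cla} describes all degenerate entire functions of finite order. Second, for transcendental degenerate shapes we have not decided the exceptional initial conditions of the forced experiment. Third, the regressions built from Lemma \ref{lemore} are proved to be nontrivial, but we have not shown that they determine $\theta$, nor found their minimal order.

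\end{document}
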